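\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{latexsym,amssymb,amsmath}

\numberwithin{equation}{section}
\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{On the Defining Functions of a Closed Set:\\ Constraint Qualifications and a Converse to Clarke's Normal Cone Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the locally Lipschitz inequalities $\phi(x)\le0$ whose solution set is a given closed subset $S$ of a Banach space, and determine all mappings that occur as the Clarke subdifferential of such a $\phi$ on the boundary of $S$. Besides the standard properties of a subdifferential, the only restriction is Clarke's normal cone inclusion at noncritical points. We find the least error bound modulus compatible with such a mapping. We also show that, at a nonisolated boundary point $\bar x$, the Clarke and Fr\'echet subdifferentials on $S$ guarantee an error bound only if $0\notin\partial_c\phi(\bar x)$. Some $\phi$ satisfies the basic constraint qualification (BCQ) as an equality at every boundary point if and only if the graph of the Clarke normal cone, truncated to the dual unit ball, is a norm$\times$weak$^*$ $F_\sigma$ set. This is true of all closed sets exactly in dimension at most two. Every closed semialgebraic subset of $\R^n$ is defined by a semialgebraic Lipschitz function that has a global error bound and satisfies both the equality and Clarke strong BCQ at each boundary point.
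\end{abstract}

\section{Introduction}

A constraint qualification links the geometry of a feasible set to the function that describes it. For a continuous convex function $\phi$ on a Banach space $X$ and a boundary point $x$ of $S:=\{\phi\le0\}$, the basic constraint qualification (BCQ) is the identity
\begin{equation}\label{bcq}
N(S,x)=\R_+\partial\phi(x).
\end{equation}
Lewis and Pang \cite{LP} showed that it is necessary for an error bound. Zheng and Ng \cite{ZN1} proved that a local error bound at $\bar x$ is equivalent to strong BCQ, $N(S,x)\cap B_{X^*}\subset[0,\tau]\partial\phi(x)$, with one $\tau$ at all boundary points near $\bar x$. Hu \cite{H} measured the gap between the two conditions by the end set of $\partial\phi(x)$. Thus, in the convex case, the subdifferential on the boundary decides whether an error bound holds. Moreover, every closed convex set has a description satisfying \eqref{bcq}, namely its distance function $d_S$.

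Wei and Yao \cite{WY} extended Hu's theorem to nonconvex inequalities. For a locally Lipschitz $\phi$ they defined \emph{Clarke BCQ} and \emph{Clarke $\tau$-strong BCQ} by
\[
N_c(S,x)\subset\R_+\partial_c\phi(x)\qquad\mbox{and}\qquad N_c(S,x)\cap B_{X^*}\subset[0,\tau]\partial_c\phi(x),
\]
together with Fr\'echet versions. They set aside the equality form
\begin{equation}\label{exact}
N_c(S,x)=\R_+\partial_c\phi(x),
\end{equation}
because Clarke subgradients need not be normals \cite[Remark 3.1]{WY}. Related conditions for generalized equations appear in \cite{HHW}. The connection with error bounds has been carried over to structured classes, such as subsmooth systems \cite{ZN2} and certain convex-composite inequalities \cite{WTY}. Estimates of the modulus for regular functions are given in \cite{LMY}.

Two questions remain for general Lipschitz inequalities. How much do subdifferentials at solutions say about error bounds? Which closed sets have a description satisfying \eqref{exact}? To answer them one needs to know what the subdifferential of a function defining $S$ can be. Clarke \cite{C} gave one restriction: Clarke BCQ holds wherever $0\notin\partial_c\phi(x)$. He also showed that $d_S$ satisfies \eqref{exact} up to a closure; see \cite{BFQ} for more on $\partial_cd_S$. The existence results closest to ours concern the epi-Lipschitz sets of Rockafellar \cite{R}. They are the sets defined by a function with no critical point on the boundary, and for them \eqref{exact} can be arranged. This is due to Cornet and Czarnecki \cite{CC} in $\R^n$; see Czarnecki and Gudovich \cite{CG} and Czarnecki and Thibault \cite{CT} for infinite dimensions. In another direction, Borwein, Moors and Wang \cite{BMW} constructed functions with prescribed Clarke subdifferentials on open sets, without prescribing a level set.

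Our main result, Theorem \ref{main}, states that Clarke's restriction is the only one, for every closed set in every Banach space. It also gives a function with the prescribed subdifferential whose error bound modulus is the least possible at all boundary points at once. The construction leads to answers to both questions.
\begin{itemize}
\item The inclusion $\partial_cd_S(x)\subset[0,\tau]\partial_c\phi(x)$ near $\bar x$ is the strongest necessary condition for a local error bound that uses only $S$ and $\partial_c\phi$ on the boundary (Corollary \ref{best}). At a nonisolated boundary point, $0\notin\partial_c\phi(\bar x)$ is the weakest sufficient condition of this kind, even if Fr\'echet subdifferentials are used too (Theorem \ref{worst}).
\item The equality \eqref{exact} can be achieved on the whole boundary exactly when the truncated graph of $N_c(S,\cdot)$ is an $F_\sigma$ set (Theorem \ref{Fsigma}). There is a closed set in $\R^3$ for which no locally Lipschitz function achieves it (Theorem \ref{dim}). For semialgebraic sets a semialgebraic function achieves it, although $d_S$ may not (Theorem \ref{tame}).
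\end{itemize}

Section 2 collects notation and known facts. The main theorem is proved in Section 3 and applied to error bounds in Section 4. Section 5 treats the equality form, first for closed sets and then for semialgebraic sets. Section 6 concludes.

\section{Preliminaries}

Throughout, $X$ is a real Banach space, $S$ is a closed set with $\emptyset\ne S\ne X$, and $\Delta:={\rm bd}(S)$. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $B_{X^*}$ for the closed dual unit ball, $d_A$ for the distance to $A$, and $t_+:=\max\{t,0\}$. The space $\R^n$ is Euclidean, with closed unit ball $B_n$. The support function of $C\subset X^*$ is $\sigma(C,h):=\sup_{x^*\in C}\langle x^*,h\rangle$. Inclusions between weak$^*$-compact convex sets are equivalent to inequalities between their support functions, and $\sigma([0,\tau]C,h)=\tau\sigma(C,h)_+$ for nonempty $C$.

For a locally Lipschitz $\phi$, the Clarke subdifferential $\partial_c\phi(x)$ is the weak$^*$-compact convex set with support function
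\[
\phi^\circ(x,h):=\limsup_{z\to x,\,t\downarrow0}\frac{\phi(z+th)-\phi(z)}{t}.
\]
A vector $h$ lies in the Clarke tangent cone $T_c(S,x)$ if $d_S(y+th)/t\to0$ as $S\ni y\to x$ and $t\downarrow0$. The polar of $T_c(S,x)$ is the Clarke normal cone $N_c(S,x)$. The Fr\'echet subdifferential $\hat\partial g(x)$ consists of the $x^*$ with $g(z)\ge g(x)+\langle x^*,z-x\rangle-o(\|z-x\|)$. The Fr\'echet normal cone is $\hat N(S,x):=\hat\partial\iota_S(x)$, where $\iota_S$ is the indicator function. For $x\in S$ one has
\begin{gather}
0\in\partial_cd_S(x)\subset B_{X^*},\qquad N_c(S,x)={\rm cl}^*\big(\R_+\partial_cd_S(x)\big),\label{dist}\\
\hat\partial d_S(x)=\hat N(S,x)\cap B_{X^*};\label{fre}
\end{gather}
see \cite[Proposition 2.4.2]{C} and \cite[Corollary 1.96]{M}.

We say that $\phi:X\to\R$ \emph{defines} $S$ if $\phi$ is locally Lipschitz and $S=\{\phi\le0\}$. Such a function vanishes on $\Delta$. Clarke's theorem \cite[Theorem 2.4.7, Corollary 1]{C} reads
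\begin{equation}\label{clarke}
x\in\Delta,\quad 0\notin\partial_c\phi(x)\quad\Longrightarrow\quad N_c(S,x)\subset\R_+\partial_c\phi(x).
\end{equation}

Let $A\subset X$ be closed. A mapping $\Phi:A\rightrightarrows X^*$ is called \emph{admissible} if it is locally bounded, its values are nonempty, convex and weak$^*$-compact, and $\sigma(\Phi(\cdot),h)$ is upper semicontinuous for every $h$. The Clarke subdifferential of a locally Lipschitz function is admissible \cite[Propositions 2.1.1 and 2.1.2]{C}. We write $\Phi(V)$ for the union of the values over $V$.

The middle one of three real numbers is denoted by $\med(a,b,c)$. If $g$ is obtained from finitely many locally Lipschitz functions $g_i$ by maxima and minima, for example as a median, then $g(z')-g(z)\le\max_i(g_i(z')-g_i(z))$. Hence
\begin{equation}\label{lattice}
g^\circ(z,h)\le\max_i g_i^\circ(z,h).
\end{equation}

\begin{lem}\label{limit}
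Let $g$ be the finite pointwise limit of a sequence, or the finite infimum of a family, of functions $g_\alpha$. Let $C\subset X^*$ be nonempty, convex and weak$^*$-compact. Suppose that the $g_\alpha$ have a common Lipschitz constant on a neighborhood of $x$, and that for every $h\in X$ and $\varepsilon>0$ there is a neighborhood of $x$ on which $g_\alpha^\circ(\cdot,h)\le\sigma(C,h)+\varepsilon$ for all $\alpha$. In the case of a sequence, finitely many terms may be omitted each time. Then $g$ is Lipschitz near $x$ and $\partial_cg(x)\subset C$.
\end{lem}

\pf The mean value theorem gives $g_\alpha(z+th)-g_\alpha(z)\le t(\sigma(C,h)+\varepsilon)$ when $t>0$ and $z,z+th$ lie in a small ball around $x$. This inequality and the Lipschitz estimate pass to limits and infima. \eop

In $\R^n$, let $N(S,x)$ be the cone of limits of Fr\'echet normals at points tending to $x$. For $x\in\Delta$ it is closed and nonzero, and
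\begin{equation}\label{fin}
\partial_cd_S(x)=\co\big(N(S,x)\cap B_n\big);
\end{equation}
see \cite[Example 8.53 and Theorem 9.61]{RW}.

\begin{lem}\label{alt}
Let $X=\R^n$, $x\in\Delta$ and $D:=\partial_cd_S(x)$. Then at least one of the following holds:
\begin{itemize}
\item[\rm(a)] $N_c(S,x)\cap B_n\subset\tau D$ for some $\tau>0$;
\item[\rm(b)] there is a unit vector $e\in D$ with $-e/(n+1)\in D$.
\end{itemize}
\end{lem}

\pf Let $D_1$ be the convex hull of the unit vectors in $N(S,x)$. It is compact and $D=[0,1]D_1$. If $0\notin D_1$, then $\R_+D_1$ is closed and (a) holds with $\tau=1/d_{D_1}(0)$. Otherwise $0$ is a convex combination of $n+1$ of these unit vectors. The one with the largest weight satisfies (b). \eop

\section{Clarke subdifferentials of defining functions}

For a function $\phi$ defining $S$, a mapping $\Phi:\Delta\rightrightarrows X^*$ and $\bar x\in\Delta$, put
\begin{align*}
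\tau(\phi,\bar x)&:=\inf\{\tau>0:\ d_S\le\tau\phi_+\mbox{ near }\bar x\},\\
\tau_\Phi(\bar x)&:=\inf\{\tau>0:\ \partial_cd_S(x)\subset[0,\tau]\Phi(x)\mbox{ for all }x\in\Delta\mbox{ near }\bar x\},
\end{align*}
with $\inf\emptyset=+\infty$. The inequality $\phi\le0$ has a \emph{local error bound} at $\bar x$ if its modulus $\tau(\phi,\bar x)$ is finite.

We need two lemmas. The first produces local models by a formula of McShane type. Its proof is a variational argument of the kind used for Clarke tangent cones by Treiman \cite{T}.

\begin{lem}\label{local}
Let $a\in\Delta$, $\rho>0$ and $U:=B(a,\rho/5)$. Let $C\subset X^*$ be nonempty, convex and weak$^*$-compact, and put
\[
\psi(z):=\inf_{y\in S\cap U}\sigma(C,z-y)\qquad(z\in X).
\]
Then $\psi(z')-\psi(z)\le\sigma(C,z'-z)$ for all $z,z'$, and $\psi\le0$ on $S\cap U$. If $\tau>0$ and $\partial_cd_S(x)\subset[0,\tau]C$ for all $x\in\Delta\cap B(a,\rho)$, then $\tau\psi\ge d_S$ on $U\setminus S$.
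\end{lem}

\pf The function $\psi$ is finite because $U$ and $C$ are bounded. The first two assertions follow from the subadditivity of $\sigma(C,\cdot)$ and the choice $y=z$. For the last, it suffices to prove
\begin{equation}\label{viab}
d_S(z)\le\tau\sigma(C,z-y)_+\qquad(y\in S\cap U,\ z\in U).
\end{equation}
Put $h:=z-y$ and $c:=\tau\sigma(C,h)_+$. We may assume $c<\|h\|$, and we fix $c'\in(c,\|h\|)$. Define
\[
m(w):=-\max\{s\in[0,1]:\ y+sh+w\in S\},
\]
with $m(w)=+\infty$ if there is no such $s$. This function is lower semicontinuous and bounded below, and $m(0)\le0$. By Ekeland's variational principle there is $w$ such that
\[
m(w)+\|w\|/c'\le0\qquad\mbox{and}\qquad m(w')+\|w'-w\|/c'\ge m(w)\quad\forall w'\in X.
\]
Let $s:=-m(w)$ and $x:=y+sh+w\in S$. Then $\|w\|\le c'$ and $\|x-a\|\le\|y-a\|+2\|h\|<\rho$.

Suppose that $s<1$. For small $t>0$ we have $d_S(x+th)<c't$. This is clear if $x$ is interior to $S$, and it follows from $d_S^\circ(x,h)\le c$ if $x\in\Delta$. So there is $w'$ with $\|w'-w\|<c't$ and $m(w')\le-s-t$, a contradiction. Thus $s=1$ and $d_S(z)\le\|w\|\le c'$. Letting $c'\downarrow c$ gives \eqref{viab}. \eop

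The second lemma enlarges a subdifferential on the boundary by changes that are made outside $S$ and are as small as we please.

\begin{lem}\label{insert}
Let $f:X\to\R$ be locally Lipschitz and let $A\subset\Delta$ be nonempty and closed. Let $\Phi:A\rightrightarrows X^*$ be admissible with $\partial_cf\subset\Phi$ on $A$, and let $\omega:X\setminus S\to(0,+\infty)$ be continuous. Then there is a locally Lipschitz $\phi:X\to\R$ such that
\begin{itemize}
\item[\rm(i)] $\partial_c\phi=\Phi$ on $A$;
\item[\rm(ii)] $\phi=f$ on $S$ and near each point of $S\setminus A$;
\item[\rm(iii)] $|\phi-f|\le\omega$ on $X\setminus S$.
\end{itemize}
If $f$ is $1$-Lipschitz and $\Phi(A)\subset B_{X^*}$, then $\phi$ is $2$-Lipschitz.
\end{lem}

\pf For $k\ge1$ let $D_k$ be a maximal subset of $A$ whose points are at least $1/k$ apart. For $y\in D_k$ put
\[
C_{k,y}:=\Phi(y)\cup\big(\Phi(A\cap B(y,1/k))\cap kB_{X^*}\big),
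\]
which is nonempty and bounded. By induction on $k$, choose for each $y\in D_k$ a ball
\[
Q_{k,y}=B[a,r]\subset B(y,1/(4k))\setminus(S\cup P_{k-1})
\]
with $r>0$ and $\omega\ge r$ on $Q_{k,y}$. Here $P_{k-1}$ is the union of the balls of the earlier generations, and $P_0=\emptyset$. The balls of generation $k$ are at least $1/(2k)$ apart, so each $P_k$ is closed and disjoint from $S$. Since $y\in\Delta$, the choice is always possible. All the balls are disjoint. On $Q_{k,y}$ define
\[
\phi:=\med(f-\eta,\ \ell,\ f+\eta),\qquad \eta(z):=\tfrac1k(r-\|z-a\|)_+,\qquad \ell(z):=f(a)+\sigma(C_{k,y},z-a),
\]
and put $\phi:=f$ outside the balls. Then (iii) holds.

Let $\phi_m$ be the function obtained by using only the first $m$ generations. Near any point it agrees with $f$ or with one of the above medians, so it is locally Lipschitz. We have $\phi_m\to\phi$ pointwise. Generation $k$ lies within $1/(4k)$ of $A$, so near a point outside $A$ we have $\phi=\phi_m$ for large $m$. This proves (ii) and the local Lipschitz property off $A$.

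Let $x\in A$ and $k\ge1$. On the neighborhood $B(x,1/k)\setminus P_k$ of $x$, \eqref{lattice} gives, for all $m$,
\[
\phi_m^\circ(z,h)\le\max\big\{f^\circ(z,h)+\|h\|/k,\ \sigma\big(\Phi(A\cap B(x,3/k)),h\big)\big\}.
\]
Both $\Phi$ and $\partial_cf$ are admissible. Hence Lemma \ref{limit} shows that $\phi$ is Lipschitz near $x$ and $\partial_c\phi(x)\subset\Phi(x)$.

For the reverse inclusion, choose $y\in D_k$ with $\|x-y\|<1/k$ and let $a_k$ be the center of $Q_{k,y}$. Near $a_k$ we have $|\ell-f|<\eta$, and so $\phi=\ell$. Therefore
\[
\phi^\circ(a_k,h)=\sigma(C_{k,y},h)\ge\sigma(\Phi(x),h)
\]
for large $k$. Since $a_k\to x$, upper semicontinuity gives $\phi^\circ(x,h)\ge\sigma(\Phi(x),h)$. This proves (i). Under the last assumption of the lemma every $\phi_m$ is $2$-Lipschitz, and so is $\phi$. \eop

We now prove the converse of \eqref{clarke}.

\begin{them}\label{main}
Let $\Phi:\Delta\rightrightarrows X^*$. There is a function $\phi$ that defines $S$ and satisfies $\partial_c\phi=\Phi$ on $\Delta$ if and only if $\Phi$ is admissible and
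\begin{equation}\label{cond}
N_c(S,x)\subset\R_+\Phi(x)\quad\mbox{for every }x\in\Delta\mbox{ with }0\notin\Phi(x).
\end{equation}
Every such $\phi$ satisfies $\tau(\phi,\bar x)\ge\tau_\Phi(\bar x)$ for all $\bar x\in\Delta$, and $\phi$ can be chosen so that equality holds for all $\bar x\in\Delta$.
\end{them}

\pf \emph{Necessity.} Let $\phi$ define $S$. Then $\partial_c\phi$ is admissible and \eqref{cond} is \eqref{clarke}. The estimate of the modulus is a standard argument. Suppose that $d_S\le\tau\phi_+$ near $x\in\Delta$. For $z$ near $x$ and small $t>0$, choose $y\in S$ with $\|y-z\|\le d_S(z)+t^2$. Since $\phi(y)\le0$,
\[
d_S(z+th)-d_S(z)\le d_S(y+th)+t^2\le\tau\big(\phi(y+th)-\phi(y)\big)_++t^2.
\]
Hence $d_S^\circ(x,h)\le\tau\phi^\circ(x,h)_+$ for all $h$, that is,
\begin{equation}\label{nec}
\partial_cd_S(x)\subset[0,\tau]\partial_c\phi(x).
\end{equation}
This gives $\tau(\phi,\bar x)\ge\tau_\Phi(\bar x)$.

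\emph{Sufficiency.} We build approximate solutions $f_k$, join them in thinner and thinner neighborhoods of $\Delta$, and finish with Lemma \ref{insert}.

\emph{Step 1: local models.} Fix $k\ge1$. For $a\in\Delta$ choose $\rho_a\in(0,1/k)$ such that $\Phi(\Delta\cap B(a,\rho_a))$ is bounded, and let $C_a$ be the weak$^*$-closed convex hull of this set. Let $U_a$ and $\psi_a$ be given by Lemma \ref{local}.

We claim that $\psi_a\ge0$ on $U_a\setminus S$. This is clear if $0\in C_a$. Otherwise $\gamma:=d_{C_a}(0)>0$. By \eqref{dist} and \eqref{cond},
\[
\partial_cd_S(x)\subset N_c(S,x)\cap B_{X^*}\subset[0,1/\gamma]C_a\qquad\forall x\in\Delta\cap B(a,\rho_a),
\]
and the claim follows from Lemma \ref{local}. In particular $\psi_a=0$ on $\Delta\cap U_a$.

\emph{Step 2: approximate solutions.} Take a locally finite, locally Lipschitz partition of unity $\{\theta_i\}$ on $X$ such that each support lies in some $U_{a_i}$ or in $X\setminus\Delta$. Put $\psi_i:=\psi_{a_i}$ in the first case and $\psi_i:=0$ in the second. The function $f_k:=\sum_i\theta_i\psi_i$ is locally Lipschitz, nonpositive on $S$ and nonnegative off $S$.

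Each $x\in\Delta$ has an open neighborhood $O_x\subset B(x,1/k)$ that meets only the finitely many supports containing $x$. The corresponding $\psi_i$ are of the first kind and vanish at $x$. Shrink $O_x$ so that these $\theta_i$ have Lipschitz constants $L_i$ on it and $\sum_iL_i|\psi_i|\le1/k$ there. For $z,z'\in O_x$,
\begin{align*}
f_k(z')-f_k(z)&=\sum_i\theta_i(z)\big(\psi_i(z')-\psi_i(z)\big)+\sum_i\big(\theta_i(z')-\theta_i(z)\big)\psi_i(z')\\
&\le\max_i\sigma(C_{a_i},z'-z)+\|z'-z\|/k .
\end{align*}
For these indices $B(a_i,\rho_{a_i})\subset B(z,3/k)$. So on $V_k:=\bigcup_{x\in\Delta}O_x$ we have
\begin{equation}\label{fk}
f_k^\circ(z,h)\le\sigma\big(\Phi(\Delta\cap B(z,3/k)),h\big)+\|h\|/k .
\end{equation}
Lemma \ref{local} also gives, for $z\in V_k\setminus S$ and $\tau>0$,
\begin{equation}\label{fkeb}
\partial_cd_S\subset[0,\tau]\Phi\ \mbox{ on }\Delta\cap B(z,3/k)\quad\Longrightarrow\quad\tau f_k(z)\ge d_S(z).
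\end{equation}

\emph{Step 3: passage to the limit.} Choose a $2^{-k}$-Lipschitz function $\eta_k:X\to[0,2^{-k}]$ that is positive on $\Delta$ and has support in $V_k$. Define
\[
g_0:=0,\qquad g_k:=\med(g_{k-1}-\eta_k,\ f_k,\ g_{k-1}+\eta_k).
\]
The value $g_k(z)$ lies between $g_{k-1}(z)$ and $f_k(z)$. Hence $g_k$ is nonpositive on $S$, nonnegative off $S$, and zero on $\Delta$. Near $\Delta$ we have $|f_k-g_{k-1}|<\eta_k$, so $g_k=f_k$ there. Near any point outside $V_k$ we have $g_k=g_{k-1}$. The sequence converges uniformly to a function $g$ with the same sign properties. Since $V_k\subset\{d_\Delta<1/k\}$, the sequence is locally stationary off $\Delta$, and $g$ is locally Lipschitz there.

Let $\bar x\in\Delta$ and $k\ge1$. Choose an open neighborhood $O\subset V_k\cap B(\bar x,1/k)$ of $\bar x$ on which $g_k=f_k$. By \eqref{lattice}, \eqref{fk} and induction on $m\ge k$,
\[
g_m^\circ(z,h)\le\sigma\big(\Phi(\Delta\cap B(\bar x,4/k)),h\big)+\big(1/k+2^{-k}-2^{-m}\big)\|h\|\qquad\forall z\in O.
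\]
As $k$ is arbitrary and $\Phi$ is admissible, Lemma \ref{limit} shows that $g$ is Lipschitz near $\bar x$ and $\partial_cg(\bar x)\subset\Phi(\bar x)$.

If $\tau>\tau_\Phi(\bar x)$, take $k$ so large that $\partial_cd_S\subset[0,\tau]\Phi$ on $\Delta\cap B(\bar x,4/k)$. The same induction with \eqref{fkeb} gives $\tau g_m\ge d_S$ on $O\setminus S$ for all $m\ge k$. Thus
\begin{equation}\label{geb}
\tau g\ge d_S\quad\mbox{on }O\setminus S.
\end{equation}

\emph{Step 4: the exact subdifferential.} The function $f:=g+d_S^2$ has the same Clarke subdifferential as $g$ on $\Delta$. Apply Lemma \ref{insert} with $A=\Delta$ and $\omega=d_S^2/2$. The resulting $\phi$ satisfies $\partial_c\phi=\Phi$ on $\Delta$. Moreover $\phi=g\le0$ on $S$, and $\phi\ge g+d_S^2/2>0$ off $S$. So $\phi$ defines $S$, and \eqref{geb} gives $\tau(\phi,\bar x)\le\tau_\Phi(\bar x)$ for every $\bar x\in\Delta$. \eop

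\section{Constraint qualifications and error bounds}

Theorem \ref{main} shows what remains of the theorem of Zheng and Ng when $\phi$ is merely locally Lipschitz.

\begin{coro}\label{best}
Let $\phi$ define $S$ and let $\bar x\in\Delta$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] there is $\tau>0$ such that \eqref{nec} holds for all $x\in\Delta$ near $\bar x$;
\item[\rm(ii)] some function $\psi$ that defines $S$ and satisfies $\partial_c\psi=\partial_c\phi$ on $\Delta$ has a local error bound at $\bar x$.
\end{itemize}
The least modulus in {\rm(ii)} is the infimum of the constants in {\rm(i)}. Clarke $\tau$-strong BCQ at $x$ implies \eqref{nec}, and the two are equivalent when $S$ is convex.
\end{coro}

\pf Apply Theorem \ref{main} to $\Phi=\partial_c\phi$. The last assertion holds because $\partial_cd_S(x)\subset N_c(S,x)\cap B_{X^*}$, with equality for convex $S$. \eop

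It is classical that $0\notin\partial_c\phi(\bar x)$ implies a local error bound \cite{I}. The next theorem shows that, at nonisolated boundary points, Clarke and Fr\'echet subdifferentials on $S$ yield no better criterion.

\begin{them}\label{worst}
Let $\phi$ define $S$, let $\bar x$ be a nonisolated point of $\Delta$, and suppose that $0\in\partial_c\phi(\bar x)$. Then there is a function $\psi$ defining $S$ such that
\[
\psi=\phi,\qquad\partial_c\psi=\partial_c\phi\qquad\mbox{and}\qquad\hat\partial\psi=\hat\partial\phi\qquad\mbox{on }S,
\]
and no estimate $d_S\le\tau(\psi_+)^q$ with $\tau,q>0$ holds near $\bar x$.
\end{them}

\pf Choose $y_k\in\Delta$ with $0<\|y_{k+1}-\bar x\|\le\|y_k-\bar x\|/4$, and put $r_k:=\|y_k-\bar x\|/2$. The balls $B[y_k,r_k]$ are disjoint and accumulate only at $\bar x$. Let $\eta_k(z):=(r_k-\|z-y_k\|)_+/k$. Since $\phi(y_k)=0<\eta_k(y_k)$, there is $z_k\notin S$ with $\phi(z_k)<\eta_k(z_k)$. Put $\varepsilon_k:=d_S(z_k)^k>0$. Define
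\[
f:=\min\{\phi,\max\{\varepsilon_k,\phi-\eta_k\}\}\quad\mbox{on }B[y_k,r_k],
\]
and $f:=\phi$ elsewhere. Then $f>0$ off $S$ and $f(z_k)\le\varepsilon_k$. Also $f=\phi$ on $S$ and near each point of $S\setminus\{\bar x\}$. On the $k$th ball $|f(z)-\phi(z)|\le\|z-\bar x\|/k$, so $\hat\partial f(\bar x)=\hat\partial\phi(\bar x)$.

Let $f_m$ be obtained by using only the first $m$ balls. Outside the first $k$ balls, \eqref{lattice} gives
\[
f_m^\circ(z,h)\le\max\{\phi^\circ(z,h)+\|h\|/k,\ 0\}.
\]
Since $\phi^\circ(\bar x,\cdot)\ge0$, Lemma \ref{limit} shows that $f$ is Lipschitz near $\bar x$ and $\partial_cf(\bar x)\subset\partial_c\phi(\bar x)$.

Apply Lemma \ref{insert} to $f$ with $A=\{\bar x\}$, $\Phi(\bar x)=\partial_c\phi(\bar x)$ and $\omega=\min\{f/2,d_S^2\}$. The resulting function $\psi$ defines $S$ and has the required values and subdifferentials on $S$. Finally, $z_k\to\bar x$ and $\psi(z_k)\le\frac32d_S(z_k)^k$, which excludes every estimate of the stated form. \eop

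\noindent{\bf Remark 4.1} Isolated points must be excluded, as $\phi=\|\cdot\|$ shows. If only Clarke subdifferentials are considered, error bounds can fail everywhere at once. Lemma \ref{insert} with $f=d_S^2$, $A=\Delta$, $\Phi\equiv B_{X^*}$ and $\omega=d_S^2/2$ gives, for every $S$, a defining function that satisfies Clarke $1$-strong BCQ at all boundary points and has a local error bound at none.

\section{The equality form of Clarke BCQ}

We call a function defining $S$ \emph{exact} if \eqref{exact} holds for every $x\in\Delta$. This means that, for every smooth objective, the boundary points that satisfy the Karush--Kuhn--Tucker conditions are precisely those that are Clarke stationary on $S$.

\bigskip
\noindent{\bf 5.1 Closed sets in Banach spaces}
\medskip

We give $\Delta\times B_{X^*}$ the norm$\times$weak$^*$ topology and put
\[
G:=\{(x,x^*)\in\Delta\times B_{X^*}:\ x^*\in N_c(S,x)\}.
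\]
The fiber of a set $H\subset\Delta\times B_{X^*}$ over $x$ is denoted by $H(x)$.

\begin{them}\label{Fsigma}
\begin{itemize}
\item[\rm(i)] The set $S$ has an exact defining function if and only if $G$ is a countable union of closed sets $G_j$.
\item[\rm(ii)] It has an exact defining function satisfying Clarke strong BCQ at each $x\in\Delta$, with a constant depending on $x$, if and only if the $G_j$ can be chosen so that for each $x\in\Delta$ one has $G(x)=G_j(x)$ for some $j$.
\item[\rm(iii)] It has an exact defining function satisfying Clarke strong BCQ on $\Delta$ with one constant if and only if $G$ is closed.
\end{itemize}
In each case the function can be chosen $2$-Lipschitz, with $\frac12d_S\le\phi\le\frac32d_S$ on $X$ and $\hat\partial\phi(x)=\hat N(S,x)\cap B_{X^*}$ for all $x\in S$.
\end{them}

\pf \emph{Necessity.} Let $\phi$ be exact. The sets
\[
G_j:=\{(x,x^*)\in\Delta\times B_{X^*}:\ \langle x^*,h\rangle\le j\phi^\circ(x,h)_+\ \ \forall h\in X\}
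\]
are closed, and $G_j(x)=B_{X^*}\cap[0,j]\partial_c\phi(x)$. Exactness gives $G=\bigcup_jG_j$. Clarke $j$-strong BCQ at $x$ says that $G(x)=G_j(x)$. This covers all three cases.

\emph{Sufficiency.} Let $G_j\subset G$, $j\ge1$, be closed in $\Delta\times B_{X^*}$. Define $\Phi(x)$ as the weak$^*$-closed convex hull of $\partial_cd_S(x)\cup\bigcup_jj^{-1}G_j(x)$. Then
\[
\sigma(\Phi(x),h)=\max\Big\{d_S^\circ(x,h),\ \sup_jj^{-1}\sigma(G_j(x),h)_+\Big\},
\]
where $\sigma(\emptyset,h)_+=0$. Each term is upper semicontinuous in $x$ because $B_{X^*}$ is weak$^*$-compact, and the $j$th term is at most $\|h\|/j$. So $\Phi$ is admissible. Lemma \ref{insert} with $f=d_S$, $A=\Delta$ and $\omega=\min\{d_S/2,d_S^2\}$ gives a function $\phi$ defining $S$ such that
\begin{equation}\label{sandwich}
j^{-1}G_j(x)\subset\partial_c\phi(x)\subset G(x)\qquad\forall x\in\Delta,\ j\ge1.
\end{equation}
This proves (i) and (ii), and (iii) follows with $G_1=G$. The last assertion follows from the choice of $\omega$ and \eqref{fre}. \eop

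\noindent{\bf Remark 5.1} In $\R^n$ the equality can always be achieved almost everywhere with respect to a given finite Borel measure on $\Delta$. Indeed, $G(x)$ is the Hausdorff limit of the sets $B_n\cap j\partial_cd_S(x)$, so $G(\cdot)$ is Borel. By Lusin's theorem, its restrictions to some compact sets $A_j$ covering almost all of $\Delta$ are continuous. Now apply \eqref{sandwich} to $G_j=G\cap(A_j\times B_n)$.
\medskip

Rockafellar \cite{R} showed that $G$ need not be closed. To show that it need not be $F_\sigma$, we combine Theorem \ref{main} with the following computation.

\begin{lem}\label{slab}
Let $w:\R^m\to\R_+$ be locally Lipschitz and $S_w:=\{(p,r):\ 0\le r\le w(p)\}$. If $w(p)=0$, then
\[
N_c(S_w,(p,0))=\overline{\R_+\partial_c(-w)(p)}\times\R .
\]
\end{lem}

\pf The function $\phi_0(p,r):=\max\{-r,\,r-w(p)\}$ defines $S_w$. Moving vertically shows that $d_{S_w}\le(\phi_0)_+$, and locally $(\phi_0)_+$ is at most a multiple of $d_{S_w}$. Hence $(h,s)$ is a Clarke tangent at $(p,0)$ if and only if $\phi_0(p'+th,r'+ts)_+/t\to0$ as $S_w\ni(p',r')\to(p,0)$ and $t\downarrow0$. The extreme cases $r'=0$ and $r'=w(p')$ show that this is equivalent to $s\ge0$ and $s+(-w)^\circ(p,h)\le0$. Since $p$ minimizes $w$, we have $(-w)^\circ(p,\cdot)\ge0$. So the tangent cone is $\{h:(-w)^\circ(p,h)\le0\}\times\{0\}$, and we take polars. \eop

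\begin{them}\label{dim}
Every nonempty closed proper subset of $X$ has an exact defining function if and only if $\dim X\le2$.
\end{them}

\pf Let $\dim X\le2$. Exactness does not depend on the norm, so we take it Euclidean. In case (a) of Lemma \ref{alt} the cone $\R_+\partial_cd_S(x)$ equals $N_c(S,x)$. In case (b) it is convex and contains a line, so it is closed because $\dim X\le2$. Thus $d_S$ is exact.

Now let $X=\R^3$. Put
\[
F_k:=\{t\in\R:\ d_{\mathbb Z}(2^kt)\ge1/4\},\qquad v_k:=(1/k,1/k^2).
\]
If $t\notin F_k$, then $d_{\mathbb Z}(2^{k+1}t)=2d_{\mathbb Z}(2^kt)$. So $t$ lies in only finitely many $F_k$ exactly when $t$ is a dyadic rational. On the line $L:=\R\times\{0\}\subset\R^2$ define
\[
\Psi(t,0):=\overline{\co}\big(\{0\}\cup\{v_k:\ t\in F_k\}\big).
\]
This mapping is admissible, since the $F_k$ are closed and $v_k\to0$, and its values contain $0$. By Theorem \ref{main} there is a function $w$ defining $L$ with $\partial_cw=-\Psi$ on $L$. Necessarily $w\ge0$. By Lemma \ref{slab},
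\[
(1,0,0)\in N_c(S_w,(t,0,0))\iff t\mbox{ is not a dyadic rational}.
\]
By Baire's theorem the set of such $t$ is not $F_\sigma$. Hence $G$ is not $F_\sigma$, and $S_w$ has no exact defining function. If $\dim X>3$, write $X=\R^3\times Y$ up to isomorphism and use $S_w\times Y$. \eop

\noindent{\bf Remark 5.2} Conditions (i) and (ii) of Theorem \ref{Fsigma} differ in $\R^4$. Enumerate the rationals as $q_k$, and put $u_k:=(1,1/k,1/k^2)$ and $u_\infty:=(1,0,0)$. Repeat the last construction with a line in $\R^3$ and
\[
\Psi(t,0,0):=\overline{\co}\big(\{0,u_\infty\}\cup\{k^{-1}\min\{1,|t-q_k|\}\,u_k:\ k\ge1\}\big).
\]
The Clarke normal cone at $(t,0,0,0)$ is $K_t\times\R$, where $K_t$ is the convex cone generated by the compact set $\{u_\infty\}\cup\{u_k:q_k\ne t\}$. Each vector uses finitely many generators, so the part of $G$ over the line is $F_\sigma$. At the other boundary points $N_c$ contains no line by \eqref{clarke}, so it equals $\R_+\partial_cd_{S_w}$ by Lemma \ref{alt}. Hence (i) holds. If (ii) held, then by Baire's theorem some $G_j$ would contain the whole fiber over a set of irrationals dense in an interval. Closedness would give $u_k\in K_{q_k}$ for $q_k$ in that interval, which is false.

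\bigskip
\noindent{\bf 5.2 Semialgebraic sets}
\medskip

The distance function can violate Clarke BCQ even for a semialgebraic cone. Take $w(p)=\|p\|-p_2$ on $\R^2$. Then $\partial_c(-w)(0)$ is the disc $B[(0,1),1]$, so $(1,0,0)\in N_c(S_w,0)$. By \eqref{nec} applied to $\phi_0$, the projection of $\partial_cd_{S_w}(0)$ to $\R^2$ lies in this disc, which contains no positive multiple of $(1,0)$.

Lemma \ref{insert} uses infinitely many disjoint balls and does not preserve semialgebraicity. In the next proof the centers of the balls run along segments instead. Only a hyperplane section of $\Phi(x)$ is then obtained, and Lemma \ref{alt} supplies the missing direction. We use standard facts of semialgebraic geometry: first-order definitions preserve semialgebraicity, semialgebraic selections exist, and sets can be partitioned into manifolds on which given functions are continuous \cite{BCR,D}.

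\begin{them}\label{tame}
Let $S$ be a nonempty closed proper semialgebraic subset of $\R^n$. Then $S$ has an exact defining function $\phi$ that is semialgebraic and Lipschitz, satisfies $d_S\le\frac54\phi_+$ on $\R^n$, and satisfies Clarke strong BCQ at each $x\in\Delta$ with a constant depending on $x$.
\end{them}

\pf Write $D(x):=\partial_cd_S(x)$, $K(x):=N_c(S,x)$ and $\delta:=d_\Delta$. Let $T(\cdot,x)$ denote the Bouligand tangent cone. The directional derivatives $d_S'(x,\cdot)$ exist because $d_S$ is Lipschitz and semialgebraic.

\emph{Step 1: a field of segments.} For $x\in\Delta$ we have $\dim T(\Delta,x)\le\dim\Delta<n$. So we can select, semialgebraically in $x$, a unit vector $u(x)\notin T(\Delta,x)$ and a number $\rho_0(x)>0$ such that $x+ru(x)\notin\Delta$ for $0<r\le\rho_0(x)$. Where (b) of Lemma \ref{alt} holds, we also require $\langle e,u(x)\rangle>1/2$ for some vector $e$ as in (b).

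Partition $\Delta$ into finitely many semialgebraic $C^1$ manifolds $M$ such that
\begin{itemize}
\item $u$ and $\rho_0$ are continuous on $M$;
\item $D(x)$, and hence $K(x)$, is orthogonal to the tangent space $T_xM$ for $x\in M$;
\item the graph of $K$ over $M$ is closed in $M\times\R^n$.
\end{itemize}
The second property follows from the projection formula \cite[Proposition 4]{BDLS}: for a suitable stratification, Clarke subgradients of a semialgebraic function project onto its gradient along the stratum. The third follows by induction on dimension from \cite{DP}: a closed-valued semialgebraic mapping is continuous outside a lower-dimensional subset of its domain. All three properties survive refinement.

For $x\in M$ put $c(x):=\min\{1,d_{\overline M\setminus M}(x)\}>0$, where $d_\emptyset=+\infty$, and define
\begin{gather*}
\Phi(x):=2D(x)+c(x)\big(K(x)\cap B_n\big),\\
\Gamma:=\big\{x+ru(x):\ x\in\Delta,\ 0\le r\le\min\{\rho_0(x),c(x)^2\}\big\}.
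\end{gather*}
The function $c$ tends to $0$ along any sequence in a stratum that converges to a point outside that stratum. Hence $\Phi$ is admissible and $\Gamma$ is closed. Also $D(x)\subset\Phi(x)\subset K(x)\cap3B_n$. We claim that
\begin{equation}\label{tan}
T(\Gamma,x)\subset T(\Delta,x)\cup\big(T_xM+\R_+u(x)\big)\qquad(x\in M).
\end{equation}
Let $x_k+r_ku(x_k)\to x$ in $\Gamma$. We may assume that the $x_k$ lie in one stratum $M'$, that $x_k\to x'$, and that $r_k\to r$. If $x'\notin M'$, then $r_k\le\|x_k-x'\|^2$. In this case $x'=x$, and the limiting directions lie in $T(\Delta,x)$. If $x'\in M'$, then $x=x'+ru(x')\in\Delta$ forces $r=0$, $x'=x$ and $M'=M$. Since $u(x)\notin T_xM$, the limiting directions then lie in $T_xM+\R_+u(x)$. This proves \eqref{tan}.

\emph{Step 2: subgradients along $\Gamma$.} Consider the semialgebraic set
\[
E:=\{(a,q):\ a\in\Gamma\setminus\Delta,\ q\in\hat\partial(d_S+\iota_\Gamma)(a)\}.
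\]
Let $x\in M$ and $u:=u(x)$. We show that
\begin{equation}\label{slice}
p\in K(x),\quad\langle p,u\rangle=d_S'(x,u)\quad\Longrightarrow\quad(x,p)\in\overline E.
\end{equation}
Choose $\kappa>0$ with $B[u,\kappa]\cap T(\Delta,x)=\emptyset$. For small $r>0$ the compact set $\Gamma_r:=\Gamma\cap B[x+ru,\kappa r]$ contains $x+ru$ and misses $\Delta$. For $h\in T_xM$ we have $d_S^\circ(x,\pm h)=0$, and therefore
\[
d_S'(x,h+tu)=t\,d_S'(x,u)=\langle p,h+tu\rangle\qquad(t\ge0).
\]
By \eqref{tan} there are positive numbers $\varepsilon_r\to0$ with $|d_S(a)-\langle p,a-x\rangle|\le\varepsilon_rr$ on $\Gamma_r$. A minimizer $a$ of
\[
d_S(a)-\langle p,a-x\rangle+\frac{3\varepsilon_r}{\kappa^2r}\|a-x-ru\|^2
\]
over $\Gamma_r$ therefore lies in the open ball $B(x+ru,\kappa r)$. It gives a pair $(a,q)\in E$ with $\|q-p\|\le6\varepsilon_r/\kappa$. This proves \eqref{slice}.

We also need a rate. For $(x,p)\in\overline E$ with $x\in\Delta$, the function
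\[
t\mapsto\min\big\{1,\ \inf\{\|a-x\|+\|q-p\|:\ (a,q)\in E,\ \delta(a)=t\}\big\}
\]
is semialgebraic and has lower limit $0$, hence limit $0$, as $t\downarrow0$. These functions form a semialgebraic family. So each satisfies near $0$ a nontrivial polynomial equation of degree at most $\nu$, with $\nu$ independent of $(x,p)$. By its Puiseux expansion each is $O(t^{1/\nu})$. Put $\omega(a):=\delta(a)^{1/(2\nu)}$. Then every such $(x,p)$ is a limit of pairs $(a,q)\in E$ with
\begin{equation}\label{rate}
\|a-x\|+\|q-p\|<\omega(a).
\end{equation}
Note that $\delta\le\omega\le1$ on $\Gamma$.

\emph{Step 3: the function.} For $a\in\Gamma\setminus\Delta$ put
\[
Q_a:=B[a,\delta(a)/2],\qquad C_a:=\big(\Phi(\Delta\cap B[a,\omega(a)])\cup\partial_cd_S(Q_a)\big)+\omega(a)B_n\subset4B_n,
\]
and $\ell_a(z):=d_S(a)+\sigma(C_a,z-a)$. The mean value theorem gives
\begin{equation}\label{cone}
\ell_a(z)\ge d_S(z)+\omega(a)\|z-a\|\qquad(z\in Q_a).
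\end{equation}
Let $\eta:=\frac15\min\{\delta,1\}^2$. On the boundary of $Q_a$ we have $\ell_a-d_S\ge\frac12\delta(a)^2>\frac9{20}\delta(a)^2\ge\eta$. Hence the function $\chi_a$ that equals $\min\{d_S+\eta,\ell_a\}$ on $Q_a$ and $d_S+\eta$ elsewhere is $4$-Lipschitz. Define
\[
\chi:=\inf_{a\in\Gamma\setminus\Delta}\chi_a,\qquad\phi:=\chi-\eta.
\]
Both functions are semialgebraic and Lipschitz. We have $\chi=d_S$ on $\Gamma$ and $d_S-\eta\le\phi\le d_S$. Since $\delta=d_S$ off $S$, the function $\phi$ defines $S$ and $\phi\ge\frac45d_S$ off $S$.

Let $x\in\Delta$. Then $\partial_c\eta(x)=\{0\}$, so $\partial_c\phi(x)=\partial_c\chi(x)$. If $z\in Q_a$, then $\|a-x\|\le2\|z-x\|$. Moreover, $\limsup_{a\to x}\sigma(C_a,h)\le\sigma(\Phi(x),h)$. By \eqref{lattice} and Lemma \ref{limit}, $\partial_c\phi(x)\subset\Phi(x)$. Since $|\phi-d_S|\le\delta^2$, the functions $\phi$ and $d_S$ have the same Fr\'echet subdifferential on $\Delta$. With \eqref{fre} and \eqref{fin} we obtain
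\begin{equation}\label{two}
D(x)\subset\partial_c\phi(x)\subset K(x).
\end{equation}

Next we prove that
\begin{equation}\label{got}
p\in\Phi(x),\quad\langle p,u(x)\rangle=d_S'(x,u(x))\quad\Longrightarrow\quad p\in\partial_c\phi(x).
\end{equation}
By Step 2 it suffices to show that $q\in\hat\partial\chi(a)$ for each $(a,q)\in E$ satisfying \eqref{rate}. By \eqref{rate}, $q\in C_b$ for all $b\in\Gamma$ near $a$. For $z$ near $a$ we have $\ell_a(z)<d_S(z)+\eta(z)$. So $\chi(z)$ is the infimum of $\ell_b(z)$ over those $b\in\Gamma\setminus\Delta$ with $z\in Q_b$ and $\ell_b(z)\le\ell_a(z)$. For such $b$,
\[
\omega(b)\ge\delta(b)\ge\tfrac23\delta(z)\qquad\mbox{and, by \eqref{cone},}\qquad\omega(b)\|z-b\|\le5\|z-a\|.
\]
Thus $\|b-a\|=O(\|z-a\|)$ uniformly in these $b$, and
\[
\ell_b(z)\ge d_S(b)+\langle q,z-b\rangle\ge d_S(a)+\langle q,z-a\rangle-o(\|z-a\|).
\]
As $\chi(a)=d_S(a)$, this proves \eqref{got}.

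\emph{Step 4: strong BCQ.} Fix $x\in\Delta$ and write $u=u(x)$, $c=c(x)$. In case (a) of Lemma \ref{alt}, Clarke strong BCQ at $x$ follows from \eqref{two}. In case (b), take $e$ as in Step 1, so that $\R e\subset K(x)$. Let $v\in K(x)\cap B_n$ and put
\[
v_0:=v-\frac{\langle v,u\rangle}{\langle e,u\rangle}\,e,\qquad\lambda:=\frac{d_S'(x,u)}{\langle e,u\rangle}\in[0,2],\qquad p:=\lambda e+\frac c3v_0 .
\]
Then $v_0\in K(x)\cap3B_n$ and $\langle v_0,u\rangle=0$. So $p$ satisfies the hypothesis of \eqref{got}, and $p\in\partial_c\phi(x)$. Now $v=(3/c)p+te$ with $|t|\le2+6/c$. The convex set $\partial_c\phi(x)$ also contains $0$, $e$ and $-e/(n+1)$. Hence
\[
v\in[0,\tau]\partial_c\phi(x),\qquad\tau:=3/c+(n+1)(2+6/c).
\]
Thus Clarke strong BCQ holds at $x$ in both cases. Together with \eqref{two}, it gives \eqref{exact}. \eop

\section{Conclusion}

For a closed subset of a Banach space, Clarke's normal cone inclusion at noncritical points is the only condition that an admissible mapping must meet to be the boundary subdifferential of a locally Lipschitz defining function. This fixes what constraint qualifications built from such subdifferentials can say about error bounds: \eqref{nec} is the best necessary condition, and noncriticality is the best sufficient one at nonisolated boundary points. The equality form of Clarke BCQ can be recovered by a change of defining function exactly when the truncated normal cone graph is $F_\sigma$, and for semialgebraic sets this can be done semialgebraically. We have not treated the corresponding problems for the limiting subdifferential or for lower semicontinuous functions with singular subgradients.

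\end{document}
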